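# Matching the Best Control Variate in Markov Chains without Learning It. Value Functions and Gradients from Local Access to the Transition Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Monte Carlo estimation of functionals of a finite Markov chain with a $K$-dimensional linear family of martingale control variates, when the row of the transition matrix can be read at each visited state. Sequential methods learn a good member of the family, at a cost that depends on the chain and on the features. We show that this learning is unnecessary.

For every $N>K$, a system of $N$ weighted, interacting trajectories gives an unbiased estimate with variance at most $\sigma^2/(\sqrt N-\sqrt K)^2$. Here $\sigma^2$ is the variance of one trajectory corrected by the *best* control variate of the family. The factor does not depend on the horizon, the chain or the choice of features. A variant with Brownian weight updates also inherits all the Chernoff bounds of the family.

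Thus, with cost counted in rows read, $(\sqrt K+\sqrt m)^2\le 2(K+m)$ trajectories do the work of $m\ge1$ optimally corrected ones. At every finite horizon $T\ge2$, any method with the same access needs $K+m$ trajectories in the worst case. In contrast, *finding* a good control variate can require a number of rows exponential in $T$. We apply the method to value functions, to time-dependent approximations, and to the gradient with respect to a scalar parameter.

## Introduction

Let $(x_t)_{t\ge0}$ be a Markov chain on a finite set $\mathcal X$, with transition matrix $P$ and initial state $x_0=x$. Given a reward $r$, a discount factor $\gamma\in(0,1]$ and a horizon $T$, the quantity to be estimated is

$$V_T=\mathbb E[\Psi_T(r)],\qquad \Psi_T(r)=\sum_{t=0}^T\gamma^t r(x_t).$$

Each function $W:\mathcal X\to\mathbb R$ provides a control variate, the centered martingale

$$M_T^W=\sum_{t=1}^T\gamma^t\big[W(x_t)-PW(x_{t-1})\big] \tag{1}$$

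(Henderson and Glynn, 2002). Let $\mathcal F$ be the span of $K\ge1$ features $\phi_1,\dots,\phi_K$. The least variance that $\mathcal F$ offers for one trajectory is

$$\sigma_T^2=\min_{W\in\mathcal F}\operatorname{Var}\big[\Psi_T(r)-M_T^W\big]. \tag{2}$$

When $\gamma<1$ we allow $T=\infty$ and then omit the index. With $\mathcal L=I-\gamma P$ one has $\Psi(r)-M^W=W(x)+\Psi(r-\mathcal LW)$, so $\sigma^2$ is the variance of the best discounted sum of Bellman residuals. An oracle that knew the minimizer would obtain variance $\sigma^2/m$ from $m$ trajectories.

Munos (2005), following Halton (1994) and Gobet and Maire (2005), learns $W$ by successive corrections. He proves that the variance falls geometrically to a threshold set by the approximation error, provided that each batch of trajectories is large enough. The required batch size depends on the chain, the features and a set of representative states. He asks how a budget of $N$ trajectories is best divided among the iterations. Behind this lies a more general question: **how many trajectories does any method need in order to do as well as the oracle?**

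Other adaptive schemes are analyzed by Henderson and Simon (2004), when a perfect control variate exists, and asymptotically by Kim and Henderson (2007). For least squares on independent samples, Portier and Segers (2019) obtain the oracle's central limit theorem under a leverage condition that implies $K=o(\sqrt N)$. For integration against a given measure, adapted sampling densities make $O(K\log K)$ nodes sufficient for exactness on the features (Migliorati and Nobile, 2022; Neumayer et al., 2026). Wang and Li (2026) study the covariance of unbiased sparse probability vectors that preserve prescribed linear statistics. These last constructions start from the whole measure. In our problem the measure lives on exponentially many paths and is discovered one transition at a time.

We answer the question within a factor of two. To match $m\ge1$ trajectories of the oracle on every instance,

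$$K+m\ \text{ trajectories are necessary, and }\ \big\lceil(\sqrt K+\sqrt m)^2\big\rceil\ \text{ are sufficient.}$$

A trajectory is counted as one row of $P$ read per time step, and the horizon is any finite $T\ge2$. The upper bound also holds in the discounted infinite-horizon case.

The method propagates weighted trajectories, called particles, and keeps the weighted mean of each martingale (1) *exactly* zero. Every control variate of the family is then in force at once, and none has to be identified. Discarding particles while preserving moments is the recombination of Litterer and Lyons (2012). Doing so without bias is the principle of the cube method (Deville and Tillé, 2004), which Chopin and Ducrocq (2021) combine with control variates to thin MCMC output. Martingale identities are imposed on simulated paths, by rescaling, in Duan and Simonato (1998).

These ideas readily give variance $\sigma^2$ with $K+1$ particles, hence $\sigma^2/m$ with $(K+1)m$ particles. The difficulty is to replace this product by a sum. A population of size $O(K+m)$ is thinned at every step, and adding up one-step resampling bounds can lose a factor $T$.

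We divide the population into groups of fixed mass. Each group is an unbiased random *probability* measure, so Jensen's inequality bounds its variance however often it is thinned. The groups share the $K$ constraints, and we choose their updates so that they are almost uncorrelated. This last step uses a block version of the sub-isotropic walks of Bansal and Garg (2017) and Bansal (2019).

## Value function estimation

We specify the access to the model, give the algorithm and its guarantees, and then turn to lower bounds. The proofs follow the conclusion.

### Local access

A *query* at a state $y$ returns the nonzero entries of the row $P(y,\cdot)$, together with the reward and the features at $y$ and at its successors. A *local algorithm* may query $x$ and any successor revealed by an earlier query. This is local access as in Yin et al. (2022), with rows in place of samples. Following $N$ trajectories to time $T$ takes at most $1+N(T-1)$ queries, and we call this a *budget of $N$ trajectories*.

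**Remark 1.** *Sequential control variates evaluate $PW$ at each visited state, so on a general chain they read the same rows. The model-free variant, equation (12) of Munos (2005), telescopes to the uncorrected return minus a constant and does not reduce the variance.*

Let $\Omega_t$ be the set of paths $(x_0,\dots,x_t)$ of positive probability, and let $\mu_t$ be their law. For $h:\Omega_{t+1}\to\mathbb R$ and $\omega\in\Omega_t$, put $Ph(\omega)=\sum_yP(x_t,y)h(\omega,y)$. We write $\nu(h)$ for the integral of $h$ against a measure $\nu$, and define $\nu P$ by $(\nu P)(h)=\nu(Ph)$.

### The algorithm

The inputs are an integer $N>K$ and *balancing functions* $b_t:\Omega_t\to\mathbb R^K$. For value estimation, $b_t=(M_t^{\phi_1},\dots,M_t^{\phi_K})$. Set

$$n=\lceil\sqrt{KN}\rceil,\qquad G=N+1-n,\qquad C=\frac n{n-K},\qquad m_N=\max\{1,(\sqrt N-\sqrt K)^2\}.$$

Then $K<n\le N$. Moreover $G\ge\sqrt N(\sqrt N-\sqrt K)$ and $C\le\sqrt N/(\sqrt N-\sqrt K)$, so

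$$G/C\ge(\sqrt N-\sqrt K)^2. \tag{3}$$

The updates rely on the following fact. For blocks of size one it is due to Bansal and Garg (2017).

**Lemma 1.** *Partition the coordinates of $\mathbb R^n$ into blocks, and let $D(U)$ denote the block diagonal part of a matrix $U$. For every subspace $\mathcal E$ of dimension at least $n-K\ge1$, there is a positive semidefinite matrix $U$ of trace one, with range in $\mathcal E$, such that*

$$U\preceq\frac n{n-K}\,D(U).$$

At time $t$ the algorithm holds $G$ probability measures $\nu_t^1,\dots,\nu_t^G$ on $\Omega_t$, the *groups*. A *particle* is a pair $(g,\omega)$ with positive weight $\nu_t^g(\omega)$. The output is $\nu_t=\frac1G\sum_g\nu_t^g$.

- Every group starts as the point mass at $x$.
- To pass from $t-1$ to $t$, query the current state of every particle and set $\nu^g=\nu_{t-1}^gP$.
- While there are more than $N$ particles, perform an *elimination*. The resulting groups are the $\nu_t^g$.

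**Elimination.** In each group, call a heaviest particle the anchor. At least $N+1-G=n$ particles are not anchors. Select $n$ of them, $(g_j,\omega_j)_{1\le j\le n}$, with weights $w_j$. For $u\in\mathbb R^n$ define the signed measures

$$d_j=\sqrt{w_j}\,(\delta_{\omega_j}-\nu^{g_j}),\qquad \Delta^g(u)=\sum_{j:\,g_j=g}u_jd_j .$$

Each $\Delta^g(u)$ has mass zero and is supported by the particles of group $g$. The map $u\mapsto(\Delta^g(u))_g$ is injective, as one sees by evaluating first at the anchors and then at the $\omega_j$. Hence

$$\mathcal Q=\{u:\ \nu^g+\Delta^g(u)\ge0\text{ for all }g\}$$

is a compact polytope with $0$ in its interior. At any point of its boundary, some particle has weight zero.

Apply Lemma 1 to $\mathcal E=\{u:\sum_ju_jd_j(b_t)=0\}$, with the blocks $\{j:g_j=g\}$. For definiteness, take the admissible $U$ of least Frobenius norm. Draw $\xi\in\mathcal E\cap\partial\mathcal Q$ by one of the two rules below, and replace each $\nu^g$ by $\nu^g+\Delta^g(\xi)$.

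- *Jump rule.* Write $U=\sum_{l}u^{(l)}(u^{(l)})^{\top}$ with at most $n$ nonzero vectors $u^{(l)}\in\mathcal E$, and let $[-c_l,a_l]=\{s:su^{(l)}\in\mathcal Q\}$. Choose $l$ with probability $\tau/(a_lc_l)$, where $\tau$ is the normalizing constant. Take $\xi=a_lu^{(l)}$ with probability $c_l/(a_l+c_l)$, and $\xi=-c_lu^{(l)}$ otherwise.
- *Brownian rule.* Let $\xi$ be the point at which a Brownian motion with covariance $U$, started at $0$, first hits $\partial\mathcal Q$. Let $\tau$ be the mean hitting time.

By direct computation for the first rule, and by optional stopping for the second, we have conditionally on the past

$$\mathbb E[\xi]=0,\qquad\mathbb E[\xi\xi^\top]=\tau U. \tag{4}$$

Each elimination removes at least one particle. The algorithm is therefore local and respects a budget of $N$ trajectories. Its weights do not depend on the reward.

### Properties of the estimates

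**Expectation and balance.** Since $\xi$ is centered and belongs to $\mathcal E$,

$$\mathbb E[\nu_t^g]=\mu_t,\qquad\text{and}\qquad \nu_t(b_t)=\nu_{t-1}(Pb_t)\ \text{ almost surely.} \tag{5}$$

**Variance and exponential moments.** Our main result holds for any martingale and any functional of the path.

**Theorem 1.** *Let $M_t:\Omega_t\to\mathbb R^K$ be a martingale of the chain with $M_0=0$. Run the algorithm with $b_t=M_t$ and $N>K$. With either rule, for every finite $T$ and every $f:\Omega_T\to\mathbb R$, the estimate $\nu_T(f)$ is unbiased for $\mathbb E[f]$, and*

$$\operatorname{Var}\nu_T(f)\le\frac1{m_N}\min_{\theta\in\mathbb R^K}\operatorname{Var}[f-\theta\cdot M_T]. \tag{6}$$

*With the Brownian rule, moreover,*

$$\mathbb E\big[e^{m_N\nu_T(f)}\big]\le\inf_{\theta\in\mathbb R^K}\Big(\mathbb E\big[e^{f-\theta\cdot M_T}\big]\Big)^{m_N}. \tag{7}$$

*If functions $f_T:\Omega_T\to\mathbb R$ satisfy $f_T\to f$ and $M_T\to M$ in $L^2$, then $\nu_T(f_T)$ converges in $L^2$. Its limit is unbiased and satisfies (6) with $M$ in place of $M_T$. The same is true of (7) when the $f_T$ and $M_T$ are uniformly bounded.*

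Applied to multiples of $f$, inequality (7) gives every Chernoff bound of an average of $m_N$ independent copies of $f-\theta\cdot M_T$, for all $\theta$ simultaneously.

### Example: the discounted case

Let $\gamma<1$, balance the martingales (1), and set $\widehat V=\lim_T\nu_T(\Psi_T(r))$. This is an unbiased estimate of the value function $V(x)=\mathbb E[\Psi(r)]$, and

$$\operatorname{Var}\widehat V\le\frac{\min_{W\in\mathcal F}\operatorname{Var}\Psi(r-\mathcal LW)}{(\sqrt N-\sqrt K)^2}. \tag{8}$$

As in ordinary Monte Carlo, a computation stops at a finite $T$ and estimates $V_T$.

To compare with Theorem 1 of Munos (2005), let $\mathcal F$ be the range of his approximation operator $\mathcal A$, and let $x$ be a representative state. Taking $W=\mathcal AV$ shows that the numerator of (8) is at most the quantity $\mathcal V_\Psi(V-\mathcal AV)$ that sets his threshold. There is no transient term, and his condition on the batch size is replaced by $N>K$.

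Theorem 1 also covers his undiscounted gambler's ruin example, where the martingales converge in $L^2$ because the absorption time has finite mean. Cubic polynomials give $K=3$, since constants contribute nothing to (1). For every capital and every winning probability, 100 particles then do at least as well as 68 independent trajectories corrected by the best cubic.

### Optimality

By Theorem 1, any budget $N\ge(\sqrt K+\sqrt m)^2$ achieves mean square error at most $\sigma_T^2/m$. Neither bias nor adaptivity to the rewards can save more than a factor of two.

**Theorem 2.** *Fix $K,N\ge1$, a finite $T\ge2$, $\gamma\in(0,1]$ and $m>0$. Suppose that a randomized local algorithm makes at most $1+N(T-1)$ queries, and that its output satisfies*

$$\mathbb E\big[(\widehat V-V_T)^2\big]\le\sigma_T^2/m$$

*for every finite chain, every reward and every choice of $K$ features. Then $N\ge K+m$.*

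The ratio of the two budgets tends to one when $m/K$ tends to zero or to infinity.

The next result shows that two usual strategies cannot give a guarantee of this kind. The first is to post-process independent trajectories started at $x$. The second is to learn $W$ and then average with it.

**Theorem 3.** *Let $K=1$ and $\gamma=1$, and let the chain be the fair walk down a binary tree of depth $T\ge1$.*

*(a) There are a feature and two rewards, with $\sigma_T=0$ and $|V_T|=1$, with the following property. Every estimate computed from the queries along $N$ independent trajectories started at $x$ has mean square error at least $1-N2^{1-T}$ for one of the two rewards.*

*(b) For every local algorithm that makes at most $q$ queries and returns a coefficient $\hat\theta$, there are a feature $\phi$ and a reward $r$ such that $\sigma_T^2=0<\operatorname{Var}\Psi_T(r)$ and*

$$\mathbb E_{\hat\theta}\operatorname{Var}\big[\Psi_T(r)-\hat\theta M_T^\phi\big]\ge(1-q2^{1-T})\operatorname{Var}\Psi_T(r).$$

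On all these instances, two particles return $V_T$ exactly.

### Time-dependent approximations

In a finite-horizon problem, one often gives the approximation different coefficients at each time. Theorem 1 would count this as $KT$ features. The same algorithm needs only $K$, at the price of measuring the Bellman residuals in absolute value.

**Theorem 4.** *Let $T$ be finite, and let $r_t:\mathcal X\to\mathbb R$ and $\varphi_t:\mathcal X\to\mathbb R^K$ be given for $0\le t\le T$. Run the algorithm with $N>K$, either rule, and $b_t=\varphi_t(x_t)$. Then $\widehat V=\sum_{t=0}^T\nu_t(r_t(x_t))$ is unbiased for $\mathbb E\sum_tr_t(x_t)$, and*

$$\operatorname{Var}\widehat V\le\frac4{m_N}\inf_{(W_t)}\mathbb E\Big[\Big(\sum_{t=0}^T|r_t+PW_{t+1}-W_t|(x_t)\Big)^2\Big].$$

*Here each $W_t$ ranges over the affine functions of $\varphi_t$, and $W_{T+1}=0$.*

For instance, if the residuals are at most $\eta/(T+1)$, as for a fine time discretization, the variance is at most $4\eta^2/m_N$ for any number of steps.

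### Arithmetic cost

The preceding results count queries. The matrix of Lemma 1 solves a semidefinite feasibility problem, and the Brownian rule is an idealized operation. At the cost of a constant factor in the variance, both can be avoided.

**Proposition 1.** *Suppose that every row of $P$ has at most $B$ nonzero entries, and that $N\ge2K$. There is a version of the algorithm, with the jump rule and the same query budget, that is unbiased and satisfies (6) with $4/(N-2K+1)$ in place of $1/m_N$. Apart from evaluating $M_t$ on the particles, step $t$ uses*

$$O\big(NB\,[K^4\log(NBt)+K^2B]\big)$$

*exact arithmetic operations, square roots and uniform random draws.*

This count involves no condition number.

## Gradient estimation

Let $\gamma<1$, and let $P$ depend differentiably on a scalar $\alpha$ in an open interval. The reward does not depend on $\alpha$, and a query now also returns the row of $\partial_\alpha P$. Note that $\partial_\alpha P$ vanishes wherever $P$ does. The likelihood ratio formula for $Z=\partial_\alpha V$ is

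$$Z(x)=\mathbb E[\Phi(r)],\qquad\Phi(r)=\sum_{t\ge0}\gamma^tr(x_t)S_t,\qquad S_t=\sum_{s<t}\frac{\partial_\alpha P(x_s,x_{s+1})}{P(x_s,x_{s+1})}.$$

Given approximations $W$ of $V$ and $W'$ of $Z$, equation (15) of Munos (2005) provides the unbiased estimate

$$Y(W,W')=W'(x)+\Phi(r-\mathcal LW)-\Psi(\partial_\alpha\mathcal L\,W+\mathcal LW').$$

We compete with the best pair in $\mathcal F\times\mathcal F'$, where the dimensions of these two spaces now add up to $K$.

### The algorithm

For $W\in\mathcal F$, define

$$\Gamma_T^W=\sum_{t=1}^T\gamma^t\big[S_tW(x_t)-S_{t-1}PW(x_{t-1})-(\partial_\alpha P)W(x_{t-1})\big].$$

Balance $\Gamma_t^W$ for $W$ in a basis of $\mathcal F$, and $M_t^{W'}$ for $W'$ in a basis of $\mathcal F'$. Return $\widehat Z=\lim_T\nu_T(\Phi_T(r))$, where $\Phi_T$ is the sum truncated at $T$.

**Theorem 5.** *For $N>K$ and either rule, $\widehat Z$ is unbiased for $Z(x)$, and*

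$$\operatorname{Var}\widehat Z\le\frac1{m_N}\min_{W\in\mathcal F,\ W'\in\mathcal F'}\operatorname{Var}Y(W,W').$$

*In particular, $\widehat Z=Z(x)$ almost surely if $V\in\mathcal F$ and $Z\in\mathcal F'$.*

For a vector parameter, the theorem applies to each coordinate with a separate run.

## Conclusion

With local access to the rows of a finite chain, the price of not knowing the best control variate in a $K$-dimensional family is additive. Between $K+m$ and $2(K+m)$ trajectories match $m$ trajectories of the oracle in the worst case, whatever the horizon. This holds even where the control variate itself is exponentially hard to find.

The method gives the value at one initial state per run, and its arithmetic is heavier than that of plain simulation. We do not know whether the cross term $2\sqrt{Km}$ in the budget can be removed. We also do not know whether Theorem 5 extends to vector parameters with a budget independent of their dimension.

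## Proof of Lemma 1

Let the columns of a matrix $H$ form a basis of $\mathcal E$. For $\Lambda\succ0$, set

$$U(\Lambda)=H(H^\top\Lambda^{-1}H)^{-1}H^\top.$$

This matrix has range $\mathcal E$ and is nondecreasing in $\Lambda$. The matrix $\Lambda^{-1/2}U(\Lambda)\Lambda^{-1/2}$ is an orthogonal projection of rank $\dim\mathcal E$. Hence $U(\Lambda)\preceq\Lambda$ and $\operatorname{tr}(\Lambda^{-1}U(\Lambda))\ge n-K$.

For a constant $c>0$, iterate

$$\Lambda_0=I,\qquad U_i=U(\Lambda_i),\qquad\Lambda_{i+1}=I+c\,D(U_i). \tag{9}$$

The map $D$ preserves the semidefinite order and $\Lambda_1\succeq\Lambda_0$, so the sequence $(\Lambda_i)$ is nondecreasing. Therefore

$$U_i\preceq\Lambda_i\preceq\Lambda_{i+1}=I+c\,D(U_i). \tag{10}$$

Since $\Lambda_i$ is block diagonal, $\operatorname{tr}(\Lambda_i^{-1}D(U_i))=\operatorname{tr}(\Lambda_i^{-1}U_i)$. It follows that

$$\operatorname{tr}(\Lambda_i^{-1}\Lambda_{i+1})\ge\operatorname{tr}\Lambda_i^{-1}+c(n-K). \tag{11}$$

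Take $c=n/(n-K)$. If $(\Lambda_i)$ were bounded, it would converge to some $\Lambda\succ0$, and (11) would give $n\ge\operatorname{tr}\Lambda^{-1}+n$, which is false. Thus $\operatorname{tr}\Lambda_{i+1}=n+c\operatorname{tr}U_i$ tends to infinity. Divide (10) by $\operatorname{tr}U_i$. Any limit point of $U_i/\operatorname{tr}U_i$ has the required properties. ∎

## Proof of Theorem 1

We first compare the variance of the population with that of its groups.

**Lemma 2.** *Take any balancing functions, either rule, and any $f_t:\Omega_t\to\mathbb R$ for $0\le t\le T$. Put $Y^g=\sum_{t=0}^T\nu_t^g(f_t)$. Then*

$$\operatorname{Var}\Big[\frac1G\sum_gY^g\Big]\le\frac1{m_N}\cdot\frac1G\sum_g\operatorname{Var}Y^g .$$

*Proof.* Define $h_T=f_T$ and $h_t=f_t+Ph_{t+1}$. By telescoping,

$$Y^g=h_0(x)+\sum_{t=1}^T(\nu_t^g-\nu_{t-1}^gP)(h_t).$$

The term of index $t$ is the sum of the increments $\Delta^g(\xi)(h_t)$ over the eliminations of step $t$. There are at most $N|\mathcal X|$ of them, and we pad with zero increments to make their number deterministic. By (4) these increments are martingale differences, so their variances add, both for each $Y^g$ and for $\sum_gY^g$.

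Consider one elimination and put $v_j=d_j(h_t)$. Conditionally on the past, (4) and Lemma 1 give

$$\mathbb E\Big[\Big(\sum_g\Delta^g(\xi)(h_t)\Big)^2\Big]=\tau\,v^\top Uv\le C\tau\,v^\top D(U)v=C\sum_g\mathbb E\big[(\Delta^g(\xi)(h_t))^2\big]. \tag{12}$$

Summing over all eliminations yields $\operatorname{Var}\sum_gY^g\le C\sum_g\operatorname{Var}Y^g$. By the Cauchy–Schwarz inequality, the same holds with $G$ in place of $C$. Together with (3), this proves the lemma. ∎

**Variance.** Unbiasedness is the first part of (5). Since $PM_t=M_{t-1}$, the second part gives $\nu_T(M_T)=0$. Fix $\theta$ and let $e=f-\mathbb E[f]-\theta\cdot M_T$. Then

$$\nu_T(f)-\mathbb E[f]=\nu_T(e).$$

Each $\nu_T^g$ is a probability measure with mean $\mu_T$, so Jensen's inequality gives

$$\operatorname{Var}\nu_T^g(e)=\mathbb E[\nu_T^g(e)^2]\le\mathbb E[\nu_T^g(e^2)]=\mu_T(e^2). \tag{13}$$

Lemma 2, with $f_T=e$ and $f_t=0$ for $t<T$, now gives (6).

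**Exponential moments.** Since $\nu_T(M_T)=0$, we may replace $f$ by $f-\theta\cdot M_T$ and treat only $\theta=0$. Let $h_t=P^{T-t}e^f>0$. At any moment when the groups are measures on $\Omega_t$, consider

$$R=\prod_{g=1}^G\nu^g(h_t)^{1/C}.$$

Replacing each $\nu^g$ by $\nu^gP$ leaves $R$ unchanged.

During an elimination, let $\beta_s$ be the stopped Brownian motion, and put $y_g(s)=(\nu^g+\Delta^g(\beta_s))(h_t)$. These martingales stay between $\min h_t>0$ and $\max h_t$. Set $v_j=d_j(h_t)/y_{g_j}(s)$. By Itô's formula, the drift of $R_s=\prod_gy_g(s)^{1/C}$ is

$$\frac{R_s}{2C^2}\big[v^\top Uv-C\,v^\top D(U)v\big]\le0 .$$

Thus $R_s$ is a bounded supermartingale, and no elimination increases $\mathbb E[R]$. Using Jensen's inequality within each group, we obtain

$$\mathbb E\big[e^{(G/C)\nu_T(f)}\big]\le\mathbb E\prod_g\nu_T^g(e^f)^{1/C}\le\big(\mathbb E[e^f]\big)^{G/C}.$$

If $m_N\le G/C$, inequality (7) follows from the concavity of $y\mapsto y^{m_NC/G}$. Otherwise $m_N=1$ by (3), and (7) follows from $e^{\nu_T(f)}\le\nu_T(e^f)$.

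**Infinite horizon.** Let $\bar f_T=\mathbb E[f\mid x_0,\dots,x_T]$. By (4), $\nu_T(\bar f_T)$ is a martingale in $T$. As in (13), its second moment is at most $\mathbb E[f^2]$, so it converges in $L^2$. Also

$$\mathbb E\big[\nu_T(f_T-\bar f_T)^2\big]\le\mathbb E\big[(f_T-\bar f_T)^2\big]\to0 .$$

Hence $\nu_T(f_T)$ converges in $L^2$. For each fixed $\theta$, unbiasedness and the variance bound pass to the limit. Under uniform boundedness, so does the exponential bound, by dominated convergence. ∎

## Proof of Theorem 2

The chain below is layered. Multiplying the rewards and features at depth $t$ by $\gamma^{-t}$ reduces the problem to $\gamma=1$.

Take $L>\max(N,K)$. From $x$, the chain enters one of $L$ disjoint corridors uniformly at random, and follows it deterministically to an absorbing state at depth $T$. The reward is $y_i$ at the end of corridor $i$, and zero elsewhere. For $k\le K$, the feature $\phi_k$ is the indicator of corridor $k$. Thus $V_T=\frac1L\sum_iy_i$. After the query at $x$, reading one $y_i$ takes $T-1$ queries in its corridor, so the algorithm reads at most $N$ of them.

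Draw the rewards at random. Let $y_1,\dots,y_K$ and $z$ be $\mathcal N(0,s^2)$. For $i>K$ let $y_i=z+\zeta_i$, where $\zeta_i$ is $\mathcal N(0,1)$. All these Gaussian variables $y_1,\dots,y_K,z,\zeta_i$ are independent.

For $W=\sum_{k\le K}(y_k-z)\phi_k$, the variable $\Psi_T(r)-M_T^W$ equals, up to a common constant, $0$ on the first $K$ corridors and $\zeta_i$ on corridor $i>K$. Hence $\sigma_T^2\le\frac1L\sum_{i>K}\zeta_i^2$. By hypothesis, the mean square error averaged over the rewards is therefore at most $1/m$.

Condition on the internal randomness of the algorithm. Each query is then a function of the previous answers, so the posterior is the Gaussian prior conditioned on the rewards that were read. There are two cases.

- Some $y_k$ with $k\le K$ was not read. Then the posterior variance of $V_T$ is at least $s^2/L^2$.
- All of them were read, along with $j\le N-K$ others. Then $z$ has posterior variance $1/(j+s^{-2})$. The unread part of $V_T$ is $z(L-K-j)/L$ plus independent noise, and $L-K-j\ge L-N$.

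No estimate has conditional mean square error below the posterior variance. Consequently

$$\frac1m\ge\min\Big\{\frac{s^2}{L^2},\ \frac{(1-N/L)^2}{(N-K)_++s^{-2}}\Big\}.$$

Letting $s\to\infty$ shows that $N>K$ and $N-K\ge m(1-N/L)^2$. Letting $L\to\infty$ completes the proof. ∎

## Proof of Theorem 3

(a) Fix a leaf $\ell$. Let $\phi$ equal $2^t$ at the depth-$t$ state of the path to $\ell$, and zero off this path. Let $r(\ell)=\theta2^T$ with $\theta\in\{-1,1\}$, and $r=0$ elsewhere. Then $M_T^\phi=\phi(x_T)-1$ and $\Psi_T(r)=\theta\phi(x_T)$. Thus $\sigma_T=0$ and $V_T=\theta$.

With probability at least $1-N2^{1-T}$, no trajectory visits the parent of $\ell$, and the observations do not depend on $\theta$. The claim follows because, for every real $a$,

$$\tfrac12\big[(a-1)^2+(a+1)^2\big]\ge1. \tag{14}$$

(b) Choose independently a uniform sign $\theta$ and a uniform state $v$ at depth $T-1$. Let $\phi$ equal $1$ and $-1$ at the two children of $v$, and zero elsewhere. Let $r=\theta\phi$. Then $\Psi_T(r)=\theta M_T^\phi$, so $\sigma_T=0$ and

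$$\operatorname{Var}\big[\Psi_T(r)-\hat\theta M_T^\phi\big]=(\theta-\hat\theta)^2\operatorname{Var}\Psi_T(r),\qquad\operatorname{Var}\Psi_T(r)=2^{1-T}.$$

Until it queries $v$, the algorithm behaves as it does on the instance $r=\phi=0$. That run is independent of $(v,\theta)$, and it queries $v$ with probability at most $q2^{1-T}$. By (14), $\mathbb E[(\theta-\hat\theta)^2]\ge1-q2^{1-T}$. Some pair $(v,\theta)$ attains at least this average. ∎

## Proof of Theorem 4

Unbiasedness follows from (5). Let $\rho_t=(r_t+PW_{t+1}-W_t)(x_t)$. The balance property (5) gives $\nu_{t+1}(W_{t+1})=\nu_t(PW_{t+1})$ for $t<T$. Therefore

$$\widehat V=W_0(x)+\sum_{t=0}^T\nu_t(\rho_t).$$

By Lemma 2, it suffices to bound the second moment of $\sum_t\nu_t^g(\rho_t)$ by $4\,\mathbb E[(\sum_t|\rho_t|)^2]$ for each $g$. We use the classical argument for the dual form of Doob's inequality.

Put $a_t=\nu_t^g(|\rho_t|)$, $A_t=\sum_{s\le t}a_s$ and $z_t=\nu_T^g(|\rho_t|)$. Extension by $P$ preserves earlier marginals, and eliminations are centered. Hence $a_t$ is the conditional expectation of $z_t$ given the algorithm's history through step $t$. Since $A_T^2\le2\sum_ta_tA_t$,

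$$\mathbb E[A_T^2]\le2\,\mathbb E\sum_tz_tA_t\le2\,\mathbb E\Big[A_T\sum_tz_t\Big].$$

The Cauchy–Schwarz and Jensen inequalities now give

$$\mathbb E[A_T^2]\le4\,\mathbb E\Big[\nu_T^g\Big(\sum_t|\rho_t|\Big)^2\Big]\le4\,\mathbb E\Big[\Big(\sum_t|\rho_t|\Big)^2\Big].$$

Finally, $|\sum_t\nu_t^g(\rho_t)|\le A_T$. ∎

## Proof of Proposition 1

Use $n=2K$ and $G=N+1-n$, and run the iteration (9) with $c=(n+1)/(n-K)\le3$. The eigenvalues of $\Lambda_i^{-1}\Lambda_{i+1}$ are at least $1$. By (11) their sum is at least $n+1$, so their product is at least $2$. Therefore $\det\Lambda_i\ge2^i$ and $\operatorname{tr}\Lambda_i\ge n2^{i/n}$.

In an elimination of step $t$, stop at the first $i$ such that

$$\operatorname{tr}U_i\ge8nNBt^2,$$

and apply the jump rule with $U=U_i$. Since $\operatorname{tr}\Lambda_{i+1}=n+c\operatorname{tr}U_i$, this takes $O(n\log(NBt))$ iterations, each of cost $O(n^3)$. The range of $U$ is $\mathcal E$, so (4) and (5) hold exactly.

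Before extension, the at most $n$ groups involved contain at most $n+N-G<2n$ particles. After extension they contain at most $2nB$. A Cholesky factorization provides the $u^{(l)}$, and the rest of the elimination costs $O(n^3+n^2B)$. There are at most $NB$ eliminations per step, which gives the operation count.

It remains to bound the variance. Let $e$ be as in the proof of Theorem 1, and let $h_t=P^{T-t}e$. By (10), inequality (12) holds with $c$ in place of $C$ and an additional term $\tau|v|^2$.

We first bound $\tau$. Let $\Delta_j$ be the change in weight of the selected particle $j$. Let $\Delta_*$ be the change in weight of its anchor, whose weight is $w_*\ge w_j$. The definition of $d_j$ gives

$$\xi_j=\frac{\Delta_j}{\sqrt{w_j}}-\frac{\sqrt{w_j}\,\Delta_*}{w_*}.$$

A variable in $[0,1]$ with mean $w$ has variance at most $w$. Hence, conditionally on the past, $\mathbb E[\xi_j^2]\le2+2w_j/w_*\le4$. By (4), $\tau\operatorname{tr}U\le4n$, so $\tau\le1/(2NBt^2)$.

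Next,

$$|v|^2=\sum_jw_j\big(h_t(\omega_j)-\nu^{g_j}(h_t)\big)^2\le\sum_g\nu^g(h_t^2).$$

Pad step $t$ to exactly $NB$ eliminations. Before each of them, the right-hand side has expectation $G\mu_t(h_t^2)\le G\mu_T(e^2)$. The additional terms therefore contribute at most $G\mu_T(e^2)\sum_{t\ge1}1/(2t^2)\le G\mu_T(e^2)$ in total. With (13), we conclude that

$$\operatorname{Var}\nu_T(e)\le\frac{c+1}G\,\mu_T(e^2)\le\frac{4\,\mu_T(e^2)}{N-2K+1}.\qquad∎$$

## Proof of Theorem 5

We have

$$\mathbb E[S_tW(x_t)\mid x_0,\dots,x_{t-1}]=S_{t-1}PW(x_{t-1})+(\partial_\alpha P)W(x_{t-1}),$$

so $\Gamma^W_T$ is a martingale. Since $\mathcal X$ is finite, $|S_t|=O(t)$ uniformly over paths. Thus $\Phi_T(r)$, $\Gamma_T^W$ and $M_T^{W'}$ converge uniformly. Using $S_0=0$ and $\partial_\alpha\mathcal L=-\gamma\partial_\alpha P$, the limits of the martingales are

$$\Gamma^W=\Phi(\mathcal LW)+\Psi(\partial_\alpha\mathcal L\,W),\qquad M^{W'}=\Psi(\mathcal LW')-W'(x).$$

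Hence $Y(W,W')=\Phi(r)-\Gamma^W-M^{W'}$, and the bound follows from Theorem 1. Finally, $\mathcal LV=r$ and $\partial_\alpha\mathcal L\,V+\mathcal LZ=0$, so $Y(V,Z)=Z(x)$ is constant. ∎
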